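\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage[square,numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\def\M{{\mathcal M}}
\newcommand{\Min}{\mbox{\tt Min}}
\newcommand{\iid}{\stackrel{iid}{\sim}}
\newcommand{\qed}{\hfill $\Box$}

\begin{document}
\pagestyle{plain}

\title{\Large \bf A Short Proof of Consistency \\ for Continuous Multidimensional Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multidimensional scaling (MDS) by raw stress represents $n$ objects as points in $\Re^d$ whose distances fit given dissimilarities by least squares. The main theorem of Trosset and Priebe's {\em continuous MDS}\/ asserts that, as $n$ increases, the fitted distances have $L^p$ accumulation points, each of which solves a limiting problem. As printed, that theorem is false. We prove both of its conclusions, for every $d$ and every finite $p$, under three further conditions, and we show that none of the three can be omitted. Objects outside the sample are placed by the usual out-of-sample rule; the limiting dissimilarity is continuous at the diagonal; and the sample represents the dissimilarities, as it does almost surely when it is drawn i.i.d.\ and they are nonrandom. The proof is short and elementary. Both boundedness and compactness derive from one inequality, obtained by moving part of an optimal configuration and expanding a square.
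\end{abstract}

\newpage

\tableofcontents

\newpage

\section{Introduction}

We seek a simple explanation of why embedding by Kruskal's \cite{kruskal} raw stress criterion is consistent as the number of objects grows. Trosset and Priebe \cite{TP} formulated this question by replacing configurations with functions on a compact space and sums with integrals. Their framework has since been applied in at least two settings:
\begin{itemize}

\item In inference on random dot product graphs, their main theorem is invoked to describe the limit of the Euclidean representations of a learnt manifold \cite{TP2026}.

\item In the comparison of generative models, continuous MDS is used to study the representations of an increasing collection of models \cite{acharyya}.

\end{itemize}

That theorem, \cite[Theorem~3]{TP}, cannot be proved at its literal strength, because it is false. For one thing, empirical raw stress ignores the objects that were not sampled, whereas the conclusion depends on where they are placed. What we prove is a corrected theorem with the same conclusions and three added conditions. For each condition we give a counterexample that satisfies the original hypotheses and the other two conditions. We know of no earlier correction, and of no proof other than the one offered in \cite{TP}.

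The argument in \cite{TP} bounds optimal configurations by a lengthy Taylor calculation, extracts a subsequence by Tychonoff's theorem, and identifies the limit by the theory of point-to-set maps. We need none of these. An {\em exchange inequality}\/ yields a better bound in a few lines. The same inequality yields a convergent subsequence, which Tychonoff's theorem does not provide in an uncountable product. Beyond that, we use only elementary facts about weak convergence and the density of continuous functions.

The ideas closest to ours are due to Murray and Pickarski \cite{MP}. For a fixed distribution of Euclidean data, they relaxed embedding functions to measures on a product space, showed that optimal measures solve a pointwise {\em marginal problem}, and used the behavior of the cost at the diagonal to prove that optimal measures are induced by functions. We borrow these ideas and their use of localized perturbations, but we do not invoke their theorems. Clark, Needham, and Weighill \cite{CNW} proved that optimal measures are induced by functions when the objects form a finite metric space. Our contribution is an inequality for the finite problem that survives passage to the limit, so that we never have to solve a relaxed problem. For classical MDS, which is a spectral method, consistency was studied in \cite{KST,LM}.

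Section~\ref{stress} fixes notation and recalls the original assertion. Section~\ref{fixed} derives the exchange inequality for fixed $n$, and Section~\ref{limit} lets $n$ increase. These two sections contain the entire proof. Section~\ref{examples} presents the counterexamples. Section~\ref{ALE} treats the companion results in \cite{TP} on constrained embedding, and Section~\ref{disc} offers some closing remarks.

\section{Continuous Raw Stress}
\label{stress}

Let $\M$ be a compact metric space. A {\em dissimilarity function}\/ is a symmetric Borel function $\Delta : \M \times \M \rightarrow [0,\infty)$ with $\Delta(x,x)=0$. An {\em embedding function}\/ is a Borel function $f : \M \rightarrow \Re^d$, and its pseudometric is $D_f(x,y) = \| f(x)-f(y) \|$. Given a Borel probability measure $P$ on $\M$, the raw stress of $f$ is
\[
\sigma(f) = \iint \left[ D_f(x,y) - \Delta(x,y) \right]^2 P(dx) \, P(dy).
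\]
Let $\Min(\Delta,P)$ be the set of those $D_f$ for which $f$ minimizes $\sigma$ among all embedding functions.

Let $P_n$ be the empirical measure of $m_1,\ldots,m_n \in \M$, which we call the sample. It need not be random. Let $\sigma_n$ be raw stress for the pair $(\Delta_n,P_n)$. We reserve $(\Delta,P)$ for the limiting pair. For pseudometrics, $L^p$ means $L^p(P \times P)$, and limits in $L^p$ are identified if they agree almost everywhere.

Theorem~3 in \cite{TP} supposes that the $\Delta_n$ are uniformly bounded, that $\Delta_n \rightarrow \Delta$ pointwise, and that $P_n \rightarrow P$ weakly. We call these the {\em original hypotheses}. For $p \in [1,\infty)$ and arbitrary $D_n \in \Min(\Delta_n,P_n)$, it asserts that (a) $\{ D_n \}$ has an accumulation point in $L^p$, and (b) all such points belong to $\Min(\Delta,P)$.

We use three standard facts about probability measures on compact metric spaces; see, e.g., \cite{dudley}. Every sequence of them has a weakly convergent subsequence. Products of weakly convergent sequences converge weakly. Finally, continuous functions are dense in $L^2(P)$.

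\section{Perturbing a Fixed Number of Points}
\label{fixed}

Fix $n$, suppose that $\Delta_n \leq \delta$, and let $f_n$ minimize $\sigma_n$. The cost of placing an object $x \in \M$ at $z \in \Re^d$, with the configuration held fixed, is
\[
J_n(x,z) = \int \left[ \| z-f_n(y) \| - \Delta_n(x,y) \right]^2 P_n(dy).
\]
Notice that $J_n$ depends on $f_n$ only through its values on the sample. The following inequality records what happens if the objects in a set $A$ are moved simultaneously.

\begin{lemma}[Exchange inequality]
Let $g$ be an embedding function and set $u = g-f_n$. For every Borel set $A \subset \M$,
\begin{align*}
\left\| \int_A u \, dP_n \right\|^2 \leq {} &
\int_A \left[ J_n(x,g(x)) - J_n(x,f_n(x)) \right] P_n(dx) \\
& + 2 \int_A \int_A \Delta_n(x,y) \, \| u(x) \| \, P_n(dx) \, P_n(dy).
\end{align*}
\label{lm:exchange}
\end{lemma}

\subparagraph{Proof}
Write $f=f_n$, and let $h$ equal $g$ on $A$ and $f$ elsewhere. Setting $c_{ab}(x,y) = [ \| a(x)-b(y) \| - \Delta_n(x,y) ]^2$, we have
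\[
c_{hh}-c_{ff} = (c_{hf}-c_{ff}) + (c_{fh}-c_{ff}) + (c_{hh}-c_{fh}-c_{hf}+c_{ff}).
\]
Integrate with respect to $P_n \times P_n$. The left side gives $\sigma_n(h)-\sigma_n(f) \geq 0$. Each of the first two terms on the right gives $\int_A [J_n(x,g(x))-J_n(x,f(x))] \, P_n(dx)$. The third term vanishes outside $A \times A$. On $A \times A$, expanding the squares shows that it equals
\begin{align*}
-2 \langle u(x),u(y) \rangle - 2\Delta_n(x,y) \big[ & \| g(x)-g(y) \| - \| f(x)-g(y) \| \\
& - \| g(x)-f(y) \| + \| f(x)-f(y) \| \big].
\end{align*}
By the triangle inequality, this is at most $-2 \langle u(x),u(y) \rangle + 4 \Delta_n(x,y) \| u(x) \|$. The inner product integrates to $\| \int_A u \, dP_n \|^2$, and the lemma follows.
\qed

\begin{lemma}
\begin{itemize}
\item[(i)] If $x$ lies in the sample, then $f_n(x)$ minimizes $J_n(x,\cdot)$.
\item[(ii)] Suppose that $\int f_n \, dP_n = 0$. If $x \in \M$ and $z$ minimizes $J_n(x,\cdot)$, then
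\[
\| z \| \leq \int \Delta_n(x,y) \, P_n(dy) \leq \delta.
\]
\end{itemize}
\label{lm:bound}
\end{lemma}

\subparagraph{Proof}
For (i), take $A=\{x\}$ in Lemma~\ref{lm:exchange} and recall that $\Delta_n(x,x)=0$. For (ii), let $s = \int \Delta_n(x,y) P_n(dy)$. Because $f_n$ is centered, $J_n(x,z)$ equals
\[
\| z \|^2 - 2 \int \Delta_n(x,y) \, \| z-f_n(y) \| \, P_n(dy)
\]
plus terms that do not involve $z$. Hence, for $0<t<1$,
\[
0 \leq J_n(x,tz)-J_n(x,z) \leq -(1-t^2) \| z \|^2 + 2s(1-t) \| z \|.
\]
Divide by $1-t$ and let $t \rightarrow 1$.
\qed

\bigskip

Part (i) is a finite version of the marginal problem in \cite{MP}, and part (ii) reflects the familiar stationary equation for raw stress \cite{deleeuw}. Together they bound the distances in an optimal configuration by $2\delta$, in place of the $6\delta$ in \cite[Lemmas 1 and 2]{TP}.

\section{Embedding an Increasing Number of Points}
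\label{limit}

For a bounded Borel function $F$ on $\M \times \M$, write
\[
|F|_n = \iint |F(x,y)| \, (P+P_n)(dx) \, (P+P_n)(dy).
\]
Our three conditions are as follows.
\begin{itemize}

\item[(C1)] $D_n = D_{f_n}$, where $f_n(x)$ minimizes $J_n(x,\cdot)$ for each $x$ outside the sample.

\item[(C2)] $|\Delta_n-\Delta|_n \rightarrow 0$, and for each $\eta>0$ there is a continuous function $\Gamma$ with $\limsup_n |\Delta-\Gamma|_n < \eta$.

\item[(C3)] $\Delta$ is continuous at each diagonal point $(x,x)$.

\end{itemize}
Condition (C1) is the usual out-of-sample embedding for raw stress; see \cite[Section~3]{lyzinski} and the references there. It places no restriction on the optimal configuration. Indeed, $J_n(x,\cdot)$ is continuous and coercive, and its minimizers lie in a fixed ball by Lemma~\ref{lm:bound}. A function that is Borel in $x$ and continuous in $z$ on a compact ball admits a Borel selection of minimizers \cite[Theorem~18.19]{AB}. Thus every $D_n \in \Min(\Delta_n,P_n)$ agrees on the sample with one that satisfies (C1). Condition (C2) is automatic in the cases of principal interest, as Corollary~\ref{cor:main} will show.

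To compare embeddings of different samples, we regard them as measures. If $R$ is a probability measure on $\M$, then let $R^g$ denote the distribution of $(x,g(x))$ when $x \sim R$. For probability measures $\alpha,\beta$ on $\M \times \Re^d$, set
\[
Q(\alpha,\beta) = \iint \left[ \| z-w \| - \Delta(x,y) \right]^2 \alpha(dx,dz) \, \beta(dy,dw),
\]
and define $Q_n$ in the same way from $\Delta_n$. Thus $\sigma(g) = Q(P^g,P^g)$ and $\sigma_n(g) = Q_n(P_n^g,P_n^g)$. If $P_n \rightarrow P$ weakly and $g$ is continuous, then $P_n^g \rightarrow P^g$ weakly.

\begin{lemma}
Suppose that $\Delta,\Delta_n \leq \delta$, that $P_n \rightarrow P$ weakly, and that (C2) holds. Let $B \subset \Re^d$ be a closed ball. Suppose that, along some subsequence, $\alpha_n \rightarrow \alpha$ and $\beta_n \rightarrow \beta$ weakly on $\M \times B$, where each of $\alpha_n,\beta_n$ has first marginal $P_n$ or $P$. Then both $Q_n(\alpha_n,\beta_n)$ and $Q(\alpha_n,\beta_n)$ tend to $Q(\alpha,\beta)$ along that subsequence.
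\label{lm:limit}
\end{lemma}

\subparagraph{Proof}
For $z,w \in B$, the integrand is Lipschitz in the value of the dissimilarity on $[0,\delta]$, with a constant $L$. Hence the two sequences differ by at most $L|\Delta_n-\Delta|_n \rightarrow 0$. Take $\Gamma$ from (C2), truncated to $[0,\delta]$. For large $n$, replacing $\Delta$ with $\Gamma$ changes each of $Q(\alpha_n,\beta_n)$ and $Q(\alpha,\beta)$ by at most $L\eta$. After that replacement the integrand is continuous, so the former converges to the latter. Let $\eta \rightarrow 0$.
\qed

\bigskip

We are now ready for the corrected consistency theorem.

\begin{theorem}
Let $p \in [1,\infty)$. Suppose that the dissimilarity functions $\Delta,\Delta_1,\Delta_2,\ldots$ are bounded by $\delta$ and that $P_n \rightarrow P$ weakly. Let $D_n \in \Min(\Delta_n,P_n)$ and assume (C1)--(C3). Then
\begin{itemize}
\item[(a)] $\{ D_n \}$ has an accumulation point in $L^p$, and
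\item[(b)] every accumulation point of $\{ D_n \}$ in $L^p$ belongs to $\Min(\Delta,P)$.
\end{itemize}
\label{thm:main}
\end{theorem}

\subparagraph{Proof}
It suffices to show that every subsequence of $\{ D_n \}$ has a further subsequence that converges to an element of $\Min(\Delta,P)$. Translate $f_n$ so that $\int f_n \, dP_n=0$. By (C1) and Lemma~\ref{lm:bound}, $f_n(x)$ minimizes $J_n(x,\cdot)$ for every $x \in \M$ and lies in $B = \{ z : \|z\| \leq \delta \}$. Pass to a further subsequence along which
\[
\pi_n = P_n^{f_n} \rightarrow \pi \quad \mbox{and} \quad \alpha_n = P^{f_n} \rightarrow \alpha
\]
weakly on $\M \times B$. Both limits have first marginal $P$. For Borel $g : \M \rightarrow B$, define
\[
e_n(g) = Q_n(P_n^g,\pi_n) - Q_n(\pi_n,\pi_n) \quad \mbox{and} \quad
e(g) = Q(P^g,\pi) - Q(\pi,\pi).
\]
Notice that $e_n(g)$ is the $P_n$-integral of the nonnegative function $J_n(x,g(x))-J_n(x,f_n(x))$.

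\medskip

{\em Step 1: If $e(g)$ is small, then $\pi$ lies near the graph of $g$.}
Fix $\epsilon>0$. By (C3) and compactness, $\M$ can be partitioned into finitely many Borel cells $C$, say $N$ of them, with $\Delta \leq \epsilon$ on each $C \times C$. Let $u=g-f_n$, so that $\|u\| \leq 2\delta$. For Borel $A \subset C$, Lemma~\ref{lm:exchange} gives
\[
\left\| \int_A u \, dP_n \right\|^2 \leq e_n(g) + 4\delta \, |\Delta_n-\Delta|_n + 4 \delta \epsilon \, P_n(C)^2.
\]
Apply this to the $2d$ sets $A = C \cap \{ \pm u_k > 0 \}$, where $u_1,\ldots,u_d$ are the coordinates of $u$. Taking square roots, using $\|u\| \leq \sum_k |u_k|$, and summing over the cells, we obtain
\[
\int \| g(x)-z \| \, \pi_n(dx,dz) \leq 4d \sqrt{\delta\epsilon} + 2dN \sqrt{ e_n(g) + 4\delta \, |\Delta_n-\Delta|_n }.
\]
If $g$ is continuous, then $e_n(g) \rightarrow e(g)$ by Lemma~\ref{lm:limit}. Hence $e(g) \geq 0$ and
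\begin{equation}
\int \| g(x)-z \| \, \pi(dx,dz) \leq 4d \sqrt{\delta\epsilon} + 2dN \sqrt{e(g)}.
\label{eq:stable}
\end{equation}
Every Borel $g : \M \rightarrow B$ is a $P$-almost everywhere limit of continuous functions, which we may project into $B$. By dominated convergence, both inequalities extend to all such $g$.

\medskip

{\em Step 2: The $f_n$ converge.}
Integrating $J_n(x,f_n(x)) \leq J_n(x,z)$ with respect to $\pi(dx,dz)$ gives $Q_n(\alpha_n,\pi_n) \leq Q_n(\pi,\pi_n)$. By Lemma~\ref{lm:limit}, it follows that $Q(\alpha,\pi) \leq Q(\pi,\pi)$ and that
\[
0 \leq e(f_n) = Q(\alpha_n,\pi) - Q(\pi,\pi) \rightarrow Q(\alpha,\pi) - Q(\pi,\pi) \leq 0.
\]
Put $g=f_n$ in (\ref{eq:stable}). Letting $n \rightarrow \infty$ and then $\epsilon \rightarrow 0$ shows that
\[
b_n = \int \| f_n(x)-z \| \, \pi(dx,dz) \rightarrow 0.
\]
As $\int \| f_n-f_k \| \, dP \leq b_n+b_k$, the $f_n$ converge in $L^1(P)$ to some Borel $f : \M \rightarrow B$. Moreover, $\int \| f(x)-z \| \, \pi(dx,dz) = 0$, i.e., $\pi = P^f$. By the triangle inequality, $D_n \rightarrow D_f$ in $L^1$. These functions are bounded by $2\delta$, so they also converge in $L^p$.

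\medskip

{\em Step 3: The limit is optimal.}
If $g : \M \rightarrow \Re^d$ is continuous, then its range lies in some ball, and Lemma~\ref{lm:limit} gives
\[
\sigma(f) = Q(\pi,\pi) = \lim \sigma_n(f_n) \leq \lim \sigma_n(g) = \sigma(g).
\]
Because $\sqrt{\sigma}$ is $2$-Lipschitz on $L^2(P)$, density yields $\sigma(f) \leq \sigma(g)$ for every $g \in L^2(P)$. This covers every $g$ of finite stress, for then $\| g(\cdot)-g(y) \|$ is square integrable for some $y$ by Fubini's theorem. Thus $D_f \in \Min(\Delta,P)$.
\qed

\bigskip

It remains to verify (C2). In the first case below, the convergence of $\Delta_n$ is merely pointwise and $\Delta$ is merely Borel away from the diagonal, exactly as in \cite{TP}. The second case allows dissimilarities that depend on the sample, such as the shortest path distances whose uniform convergence is established in \cite{TP2026}.

\begin{cor}
Suppose that the $\Delta_n$ are uniformly bounded. In either of the following cases, (a) and (b) hold for all sequences $D_n \in \Min(\Delta_n,P_n)$ that satisfy (C1):
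\begin{itemize}
\item[(i)] with probability one, if $m_1,m_2,\ldots \iid P$, the $\Delta_n$ are nonrandom and converge pointwise to $\Delta$, and $\Delta$ is continuous at each diagonal point;
\item[(ii)] if $P_n \rightarrow P$ weakly, $\Delta_n \rightarrow \Delta$ uniformly, and $\Delta$ is continuous.
\end{itemize}
\label{cor:main}
\end{cor}

\subparagraph{Proof}
In case (ii), take $\Gamma=\Delta$. In case (i), $P_n \rightarrow P$ weakly with probability one. We use the bounded differences inequality \cite{mcdiarmid}: if a function $\phi$ of $n$ independent variables changes by at most $c/n$ when one variable is changed, then
\[
\Pr ( |\phi-E\phi| > t ) \leq 2 \exp(-2nt^2/c^2).
\]
For nonrandom $F_n$ with $|F_n| \leq \delta$, this applies to $\phi = |F_n|_n$ with $c=4\delta$, and $E\phi$ lies within $\delta/n$ of $4 \| F_n \|_{L^1}$. By the Borel--Cantelli lemma, $|F_n|_n - 4 \| F_n \|_{L^1} \rightarrow 0$ almost surely. Take first $F_n = \Delta_n-\Delta$, which tends to zero in $L^1$ by dominated convergence. Then, for each $k$, take $F_n = \Delta-\Gamma_k$, where the $\Gamma_k$ are continuous, take values in $[0,\delta]$, and tend to $\Delta$ in $L^1$. This proves (C2) almost surely.
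\qed

\section{Three Counterexamples}
\label{examples}

Throughout this section, $\M=[0,1]$, $d=1$, $P$ is uniform, and $m_1,m_2,\ldots \iid P$. With probability one, Example~$k$ satisfies the original hypotheses and all of our conditions except (C$k$).

\subparagraph{Example 1}
Let $\Delta_n(x,y) = \Delta(x,y) = |x-y|$. Any $f_n$ that equals the identity on the sample has $\sigma_n(f_n)=0$ and is therefore optimal. If $f_n=0$ elsewhere, then $D_n = 0$ almost everywhere. As $0 \notin \Min(\Delta,P)$, (b) fails. Alternatively, let $f_n(x)$ be the $n$th binary digit of $x$ outside the sample. Under $P \times P$ the $D_n$ are then independent fair bits, so $\| D_n-D_k \|_{L^p}^p = 1/2$ for $n \neq k$ and (a) fails. By dominated convergence, these bounded pseudometrics have no pointwise convergent subsequence, contrary to \cite[Lemma~3]{TP}.

\subparagraph{Example 2}
Let $\Delta(x,y)=|x-y|$ and $T_n = \{ m_i : \sqrt{n} < i \leq n \}$. Set $\Delta_n(x,y)=0$ if $x$ or $y$ lies in $T_n$, and $\Delta_n(x,y)=|x-y|$ otherwise. The $m_i$ are distinct, so no point belongs to infinitely many $T_n$ and $\Delta_n \rightarrow \Delta$ pointwise. If (C1) holds, then Lemma~\ref{lm:bound} gives $D_n \leq 2/\sqrt{n}$. Again $D_n \rightarrow 0$, and (b) fails.

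\subparagraph{Example 3}
Let $\kappa(t) = \sum_{k \geq 1} 2^{-k} \cos (2\pi k t)$, and set $\Delta_n(x,y) = \Delta(x,y) = 1+\kappa(x-y)$ for $x \neq y$. We claim that $\Min(\Delta,P)$ is empty, so that no sequence whatsoever can satisfy both (a) and (b).

Suppose that $\sigma(f)<\infty$. Let $a_t$ be the indicator of $\{ f>t \}$, with Fourier coefficients $\hat{a}_t(k)$. Using $D_f(x,y) = \int_{\Re} [a_t(x)-a_t(y)]^2 \, dt$ and $\int_0^1 \kappa = 0$, we find that
\[
\sigma(f) = \iint (D_f-1)^2 \, dx \, dy + \int_0^1 \kappa^2 \, dt + 4 \sum_{k \geq 1} 2^{-k} \int_{\Re} |\hat{a}_t(k)|^2 \, dt.
\]
Replace $f(x)$ with $f(2x \bmod 1)$. The distribution of $f$ is unchanged, hence so is the first term. Each Fourier coefficient moves from frequency $k$ to frequency $2k$, so its weight falls from $2^{-k}$ to $4^{-k}$. Thus the stress strictly decreases unless almost every $a_t$ is almost everywhere constant, in which case $D_f=0$ almost everywhere. But zero is not optimal either, as $x \mapsto sx$ has smaller stress for small $s>0$.

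\section{Embedding with Lipschitz Constraints}
\label{ALE}

Approximate Lipschitz Embedding (ALE), introduced in \cite{TP}, minimizes $\sigma_n$ subject to $D_f \leq K \Delta_n$ on the sample. Its limiting problem minimizes $\sigma$ subject to $D_f \leq K\Delta$ almost everywhere. These constraints also ignore unsampled objects, so Example~1 with $K=1$ contradicts \cite[Theorem~4]{TP}.

Theorem~5 in \cite{TP}, on uniform convergence after interpolation, needs only that the sample lie in the support of $P$, as an i.i.d.\ sample does almost surely. To see why, let $\M$ consist of a center and three leaves, with the leaves at distance $1$ from the center and $2$ from each other. Let $\Delta_n=\Delta$ be this metric, let $d=2$ and $K=1$, and let $P$ be uniform on the leaves. Sample the center once and then cycle through the leaves. Each finite problem confines the leaves to a unit disk, but the limiting problem is solved only by equilateral triangles of circumradius $2/\sqrt{3}>1$.

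With the support condition there is a direct proof. The interpolation is McShane's \cite{mcshane}, and its use with the Arzel\`{a}--Ascoli theorem follows \cite{TP}.

\begin{theorem}
Suppose that $\Delta$ metrizes $\M$, that $\Delta/r_n \leq \Delta_n \leq r_n \Delta$ with $r_n \rightarrow 1$, that $P_n \rightarrow P$ weakly, and that every $m_i$ lies in the support $S$ of $P$. Then any optimal ALE configurations can be interpolated by functions $f_n$ such that $\{ D_{f_n} \}$ has a uniform accumulation point, and every such point solves the limiting ALE problem.
\end{theorem}

\subparagraph{Proof}
Translate the $n$th configuration $z_1,\ldots,z_n$ so that $z_1=0$, and define coordinate $k$ of $f_n(x)$ to be $\max_i [ z_{ik} - Kr_n \Delta(x,m_i) ]$. The constraints give $f_n(m_i)=z_i$, and each coordinate is $Kr_n$-Lipschitz. By the Arzel\`{a}--Ascoli theorem, every subsequence has a further subsequence along which $f_n$ converges uniformly to some $f$. As $\Delta_n \rightarrow \Delta$ uniformly, we have $\sigma_n(f_n) \rightarrow \sigma(f)$ and
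\[
\iint (D_f-K\Delta)_+ \, dP \, dP = \lim \iint (D_{f_n}-K\Delta_n)_+ \, dP_n \, dP_n = 0,
\]
so $f$ is feasible.

Now let $g$ be feasible, hence essentially bounded. For $x \in S$, let $g_s(x)$ be the $P$-average of $g$ over the $\Delta$-ball of radius $s$ about $x$. Averaging the constraint gives
\[
\| g_s(x)-g_t(y) \| \leq K [ \Delta(x,y)+s+t ],
\]
so $g_0 = \lim_{s \rightarrow 0} g_s$ exists and is $K$-Lipschitz on $S$. Averaging in one variable gives $\| g(x)-g_s(x) \| \leq Ks$ for almost every $x$, so $g_0=g$ almost everywhere. Extend $g_0$ continuously to $\M$. Because the sample lies in $S$, $g_0/r_n$ is feasible for the $n$th problem, whence
$\sigma(f) = \lim \sigma_n(f_n) \leq \lim \sigma_n(g_0/r_n) = \sigma(g)$.
\qed

\section{Discussion}
\label{disc}

Example~1 shows that bounded Euclidean pseudometrics need not accumulate. The compactness in Theorem~\ref{thm:main} comes from optimality. If a group of similar objects had a second placement that was nearly as good for each member separately, then moving the group together would lower the stress. Lemma~\ref{lm:exchange} quantifies this observation with constants that do not depend on $n$.

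The proof gives somewhat more than we stated. Under (C2) and (C3), the limiting problem has a solution and the optimal values converge. Furthermore, the empirical measures $\pi_n$ of the pairs $(m_i,f_n(m_i))$ accumulate only at measures $P^f$ with $f$ optimal. This last conclusion involves nothing but the centered finite configurations, so it holds however the unsampled objects are placed. Convergence of this kind is the $TL^p$ convergence of Garc\'{\i}a Trillos and Slep\v{c}ev \cite{GTS}.

Finally, in case (ii) of Corollary~\ref{cor:main}, one may instead give each object $x$ the position of its nearest sample point $\tau_n(x)$, breaking ties by index. By Lemma~\ref{lm:bound}(i), this rule satisfies (C1) for the dissimilarities $\Delta_n(\tau_n(x),\tau_n(y))$, which agree with $\Delta_n$ on the sample. They satisfy (C2) because $\tau_n$ fixes the sample and tends uniformly to the identity on the support of $P$. Theorem~\ref{thm:main} therefore also establishes the consistency of ordinary raw stress embedding followed by nearest neighbor interpolation.

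\begin{thebibliography}{99}

\bibitem{acharyya}
A.~Acharyya, M.~W. Trosset, C.~E. Priebe, and H.~S. Helm.
\newblock Consistent estimation of generative model representations in the data kernel perspective space.
\newblock arXiv:2409.17308, 2024.

\bibitem{AB}
C.~D. Aliprantis and K.~C. Border.
\newblock \emph{Infinite Dimensional Analysis: A Hitchhiker's Guide}.
\newblock Springer, third edition, 2006.

\bibitem{CNW}
R.~A. Clark, T.~Needham, and T.~Weighill.
\newblock Generalized dimension reduction using semi-relaxed {G}romov-{W}asserstein distance.
\newblock arXiv:2405.15959, 2024.

\bibitem{deleeuw}
J.~de~Leeuw.
\newblock Convergence of the majorization method for multidimensional scaling.
\newblock \emph{Journal of Classification}, 5:163--180, 1988.

\bibitem{dudley}
R.~M. Dudley.
\newblock \emph{Real Analysis and Probability}.
\newblock Cambridge University Press, 2002.

\bibitem{GTS}
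N.~Garc\'{\i}a~Trillos and D.~Slep\v{c}ev.
\newblock Continuum limit of total variation on point clouds.
\newblock \emph{Archive for Rational Mechanics and Analysis}, 220:193--241, 2016.

\bibitem{KST}
A.~Kroshnin, E.~Stepanov, and D.~Trevisan.
\newblock Infinite multidimensional scaling for metric measure spaces.
\newblock \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 28:58, 2022.

\bibitem{kruskal}
J.~B. Kruskal.
\newblock Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis.
\newblock \emph{Psychometrika}, 29:1--27, 1964.

\bibitem{LM}
S.~Lim and F.~M\'{e}moli.
\newblock Classical multidimensional scaling on metric measure spaces.
\newblock arXiv:2201.09385, 2022.

\bibitem{lyzinski}
V.~Lyzinski, Y.~Park, C.~E. Priebe, and M.~W. Trosset.
\newblock Fast embedding for {JOFC} using the raw stress criterion.
\newblock arXiv:1502.03391, 2015.

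\bibitem{mcdiarmid}
C.~McDiarmid.
\newblock On the method of bounded differences.
\newblock In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{mcshane}
E.~J. McShane.
\newblock Extension of range of functions.
\newblock \emph{Bulletin of the American Mathematical Society}, 40:837--842, 1934.

\bibitem{MP}
R.~Murray and A.~Pickarski.
\newblock On probabilistic embeddings in optimal dimension reduction.
\newblock \emph{Journal of Machine Learning Research}, 26(234):1--39, 2025.

\bibitem{TP}
M.~W. Trosset and C.~E. Priebe.
\newblock Continuous multidimensional scaling.
\newblock arXiv:2402.04436, 2024.

\bibitem{TP2026}
M.~W. Trosset and C.~E. Priebe.
\newblock Learning submanifolds for subsequent inference on random dot product graphs, {P}art 1: {T}heory.
\newblock arXiv:2609.19357, 2026.

\end{thebibliography}

\end{document}
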